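\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}

\title[The quantitative Heppes theorem]{The quantitative Heppes theorem as a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fraiman, Moreno and Ransford bounded the total variation distance between an arbitrary probability measure and one supported on $k$ points by the sum of the distances between $k+1$ of their projections. We derive their inequality from a single union bound for the positive part of the difference of the two measures. The same proof handles any number of projections, including projections onto lines.
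\end{abstract}

\keywords{Cram\'er--Wold theorem, Discrete tomography, Heppes theorem, Total variation distance}
\subjclass[2020]{60E05, 60E15, 62E10}

\maketitle

\section{Introduction}

Distributions in high dimension are often compared through their projections. For such a comparison to be reliable, one needs to know that two distributions with nearby projections are themselves nearby.

The underlying uniqueness question goes back to \cite{cramer36}, who showed that a Borel probability measure on $\RR^d$ is determined by its projections onto all lines. Smaller infinite families of projections are studied in \cite{renyi1952} and \cite{belisle1997}. For a finitely supported measure, a finite family is enough. The planar case appears in \cite{renyi1952}, where the proof is attributed to Haj\'os, and the general case is \citet[Theorem~$1'$]{heppes1956}. In its statement, $P_H$ is the image of $P$ under the orthogonal projection onto a subspace $H$.

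\begin{theorem}\label{T:Heppes}
Suppose that $H_1,\dots,H_{k+1}$ are subspaces of $\RR^d$ and that no non-zero vector is orthogonal to two of them. If $P,Q$ are Borel probability measures on $\RR^d$ with $P_{H_j}=Q_{H_j}$ for all $j$, and if $Q$ is supported on at most $k$ points, then $P=Q$.
\end{theorem}

Stable versions of this result for finite sets of points are surveyed in \citet[\S3.2]{alpers2018}. For measures, \citet[Theorem~2.1]{fraiman2023} turned it into an inequality between total variation distances, which they applied to classification. Their proof, the only earlier one that we know of, partitions an arbitrary Borel set into $k+1$ pieces and enlarges each piece to a cylinder with the same $Q$-measure.

This note gives a simpler proof of their inequality (Theorem~\ref{T:main} below), under the same hypotheses. The idea is to project only the finite set $A$ of points to which $Q$ gives more mass than $P$ does. Outside $A$, the difference $P-Q$ is a positive measure whose total mass is the distance to be estimated. The complement of $A$ is a union of $k+1$ cylinders, and the union bound for these cylinders is the required inequality. The proof does not use Theorem~\ref{T:Heppes}, which follows as a special case.

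The proof is in Section~\ref{S:proof}. Section~\ref{S:more} extends it to other families of subspaces and exhibits a case of equality. Section~\ref{S:relation} compares it with earlier arguments and identifies the ingredients that are already known.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Inequalities of Heppes type}

For a subspace $H$ of $\RR^d$, let $\pi_H:\RR^d\to H$ be the orthogonal projection, so that $P_H(B)=P(\pi_H^{-1}(B))$ for Borel sets $B\subset H$. The \emph{total variation distance} is normalized by
\[
d_{TV}(P,Q):=\sup_{B\text{ Borel}}|P(B)-Q(B)|.
\]
When subspaces $H_1,H_2,\dots$ are given, we abbreviate $\pi_{H_j}$ to $\pi_j$.

\subsection{The quantitative Heppes theorem}\label{S:proof}\

\begin{theorem}[Fraiman, Moreno and Ransford]\label{T:main}
Suppose that the subspaces $H_1,\dots,H_{k+1}$ of $\RR^d$ satisfy $H_i^\perp\cap H_j^\perp=\{0\}$ for $i\ne j$. If $P,Q$ are Borel probability measures on $\RR^d$, and $Q$ is supported on at most $k$ points, then
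\begin{equation}\label{E:main}
d_{TV}(P,Q)\le\sum_{j=1}^{k+1}d_{TV}(P_{H_j},Q_{H_j}).
\end{equation}
\end{theorem}

\begin{proof}
Put $\sigma:=P-Q$ and $A:=\{x:\sigma(\{x\})<0\}$, a set of at most $k$ points. Then $\sigma\le0$ on subsets of $A$ and, as $Q$ is discrete, $\sigma\ge0$ on Borel subsets of $A^c$. The extreme values of $\sigma$ are therefore $\sigma(A^c)$ and $\sigma(A)=-\sigma(A^c)$, so $d_{TV}(P,Q)=\sigma(A^c)$.

The open sets $C_j:=\pi_j^{-1}\bigl(H_j\setminus\pi_j(A)\bigr)$ are contained in $A^c$, and they cover it. Indeed, if $x\notin A$, then by hypothesis each $a\in A$ satisfies $\pi_j(a)=\pi_j(x)$ for at most one $j$, and there are more indices than points of $A$. Since $\sigma$ is a positive measure on $A^c$, the union bound gives
\[
d_{TV}(P,Q)=\sigma(A^c)\le\sum_{j=1}^{k+1}\sigma(C_j)\le\sum_{j=1}^{k+1}d_{TV}(P_{H_j},Q_{H_j}).\qedhere
\]
\end{proof}

\subsection{Other families of subspaces}\label{S:more}\

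Counting how many times each point of $A^c$ is covered yields a more general inequality. Theorem~\ref{T:main} is the case $r=1$, $m=k+1$.

\begin{proposition}\label{P:more}
Suppose that $H_1,\dots,H_m$ are subspaces of $\RR^d$ and that each non-zero vector belongs to $H_j^\perp$ for at most $r$ indices $j$. Then, for $P,Q$ as in Theorem~\ref{T:main},
\begin{equation}\label{E:more}
(m-rk)\,d_{TV}(P,Q)\le\sum_{j=1}^{m}d_{TV}(P_{H_j},Q_{H_j}).
\end{equation}
\end{proposition}

\begin{remark}
When $d\ge3$, no family of lines satisfies the hypothesis of Theorem~\ref{T:main}. However, if $H_1,\dots,H_m$ are lines, any $d$ of which span $\RR^d$, then Proposition~\ref{P:more} applies with $r=d-1$. So \eqref{E:main} remains true with the sum taken over $(d-1)k+1$ such lines.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{P:more}]
Define $\sigma$, $A$ and $C_j$ as before. If $x\notin A$, then each $a\in A$ satisfies $\pi_j(a)=\pi_j(x)$ for at most $r$ indices $j$. Hence $m-rk\le\sum_j\mathbf 1_{C_j}$ on $A^c$. Integrating over $A^c$, where $\sigma$ is positive, we obtain
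\[
(m-rk)\,\sigma(A^c)\le\sum_{j=1}^m\sigma(C_j)\le\sum_{j=1}^m d_{TV}(P_{H_j},Q_{H_j}).\qedhere
\]
\end{proof}

\textbf{A case of equality.}
For $r=1$ and all $m>k\ge1$, the factor $m-k$ in \eqref{E:more} is the best possible. To see this, we delete some points from the classical example of a regular $2m$-gon with alternately coloured vertices \citep[see][\S3.1]{alpers2018}.

Identify $\RR^2$ with $\CC$ and set $\zeta:=e^{i\pi/m}$. Let $P$ be uniform on the $m$ odd powers of $\zeta$, let $R$ be uniform on the $m$ even powers, and let $Q$ be uniform on $k$ of the even powers. Then $d_{TV}(P,Q)=1$ and $d_{TV}(R,Q)=1-k/m$. For $1\le j\le m$, let $H_j$ be the real line spanned by $e^{i\pi(2j-1)/(2m)}$. These lines are distinct, so we may take $r=1$. Reflection in $H_j$ leaves $\pi_j$ unchanged and sends $\zeta^l$ to $\zeta^{2j-1-l}$, so it exchanges $P$ and $R$. Thus $P_{H_j}=R_{H_j}$, and
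\[
\sum_{j=1}^m d_{TV}(P_{H_j},Q_{H_j})=\sum_{j=1}^m d_{TV}(R_{H_j},Q_{H_j})\le m\,d_{TV}(R,Q)=m-k.
\]
Consequently equality holds in \eqref{E:more}, and, when $m=k+1$, in \eqref{E:main}.

\subsection{Relation with earlier arguments}\label{S:relation}\

The proof in \cite{fraiman2023} first finds, for each point $x$, an index $j$ such that $(x+H_j^\perp)\setminus\{x\}$ misses the support of $Q$. It uses these indices to partition a given Borel set $B$ into pieces $B_j$. It then checks that replacing $B_j$ by $B_j+H_j^\perp$ does not change its $Q$-measure, sums the resulting estimates, and passes to the complement of $B$ to treat the other sign.

Our proof shares the pigeonhole count with theirs, but the partition, the enlargement and the comparison of $Q$-measures all disappear. So does a measurability issue. Their argument takes the measure of projections of Borel sets, which need not be Borel, although this is harmless because analytic sets are universally measurable. The only set that we project is finite.

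The separate ingredients of our proof are known. The pigeonhole count belongs to the classical theory of R\'enyi and Heppes. For a finite set $S$, the intersection $\bigcap_j(S+H_j^\perp)$ is called the \emph{grid} in discrete tomography \citep[\S4.1]{alpers2018}. The closest argument to ours is that of \citet[Theorem~1]{tanguy2024}. Taking $S$ to be the support of $Q$, they apply a union bound to the complements of the sets $S+H_j^\perp$, and conclude that a measure $P$ with exactly the same projections as $Q$ is carried by the grid. Splitting a difference according to sign is a standard device in sparse recovery; see \citet[\S3]{khajehnejad2009} and \citet[Theorem~2 and Remark~3]{liu2013}. The latter paper obtains exact recovery from binary matrices under the analogue of the condition $m>rk$.

The step added here is to apply the union bound to $P-Q$ and $A$, in place of $P$ and $S$. With $P$ and $S$, it controls only the mass of $P$ outside $S$, and the weights on $S$ remain to be compared. With $P-Q$ and $A$, it controls the whole distance at once.

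%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}

The quantitative Heppes theorem follows from two facts: a set of at most $k$ points is the intersection of its $k+1$ cylinders, and the positive part of $P-Q$ is subadditive. With $m>k$ subspaces satisfying the same pairwise condition, the same argument improves the bound by the factor $m-k$, and no larger factor is valid in general.

\end{document}
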